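# Dueling Bandits with Weak Regret: Optimal Search and the Role of Strong Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits with weak regret, a learner compares two of $K$ arms per round and pays only when neither is the Condorcet winner. Suppose the winner beats every arm by margin at least $\Delta$, and every other arm loses to at least $m$ opponents by margin at least $\gamma\ge\Delta$. For $m\le K/4$ and $\gamma\le1/4$, we show that the minimax number of paying rounds is $\Theta(\min\{T,\,K/\Delta^2,\,K^2/(m\gamma^2)\})$. This gives the optimal rate in the regime left unresolved by Saad et al. (2024), where the winner's margins are negligible beside those between other arms.

For unequal gaps $\Delta_i$, a parameter-free policy has weak regret $O(\sum_i1/\Delta_i)$, improving the best previous bounds by up to $\sqrt K$. Its regularizer, the square root of the effective number of arms, lets the winner's margin pay for all learning with no logarithmic loss.

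**Keywords:** dueling bandits, weak regret, minimax regret, multiplicative capital

## 1 Introduction

In *dueling bandits* (Yue et al., 2012), a learner selects two of $K$ arms in each round and observes a noisy comparison. A *Condorcet winner* beats each other arm $i$ with probability $\frac12+\Delta_i>\frac12$. *Weak regret* charges the smaller gap of the two selected arms, and it can remain bounded as the horizon grows (Chen and Frazier, 2017). We study how small this bound can be when nothing beyond a Condorcet winner is assumed.

Saad et al. (2024) obtained the optimal rate $K/\Delta$ when the winner's margin $\Delta$ is not small relative to the rest of the preference matrix. They also showed that large margins between suboptimal arms can make the problem easier, but did not determine the optimal rate in that regime. If each suboptimal arm has $m$ opponents of margin $\gamma$, we prove that the number of rounds missing the winner obeys the *search law*

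$$
\Phi(T)=\min\Big\{T,\ \frac K{\Delta^2},\ \frac{K^2}{m\gamma^2}\Big\}.
$$

The second term is the cost of recognizing the winner by its victories. The third is the cost of finding a strong opponent for every other arm.

**The winner's margin pays for stability.** Our analysis resembles that of bandits with probing by Guan (2026). There an anchor is paired with an exploratory arm, and the sampler is matched to the regularizer so that a same-round surplus pays for each update. Weak regret has no such payoff surplus, as Guan observes. We use the winner's margin over the anchor, which requires a different regularizer. Square-root Tsallis entropy loses a factor $\log T$ in this argument. Larger Tsallis exponents must be tuned to $K$, and they overpay once few contenders remain. We use $(\sum_ip_i^{3/5})^{5/4}$, which has neither defect (Section 3).

**The role of strong opponents.** A device from Guan (2026) is multiplicative capital driven by a signed signal, with one reference arm bearing the expensive recovery. Here capital is staked against the anchor, and an arm is dismissed when that capital grows large. Dismissing the winner raises the cost by a factor of order at most $K/m$. Making this event correspondingly rare costs no more than finding a strong opponent (Section 4).

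**Table 1.** Weak regret under a Condorcet winner. Here $\gamma_i$ is the largest margin by which arm $i$ is beaten, $H=\sum_i1/\Delta_i$, and $G=K\sum_i\Delta_i/\gamma_i^2$. The factor $\Lambda$ is at most two unless some $\gamma_i$ is doubly exponentially small in $K$.

| Instances | Saad et al. (2024) | This paper |
|---|---|---|
| All, using the winner's gaps | $O(\sqrt{KH/\Delta_{\min}})$ | $O(H)$ |
| All, using the whole matrix | $O(G\log(K/\Delta_{\min}))$ | $O(\Lambda\min\{H,G\})$ |
| Gaps of order $\Delta$, with $m$ opponents of margin $\gamma$ | $O(\min\{\frac K\Delta,\frac{K^2\Delta}{\gamma^2}\log\frac K\Delta\})$ | $\Theta(\Delta\,\Phi(T))$ |

**Related work.** Chen and Frazier (2017) and Peköz et al. (2022) give horizon-free bounds that are quadratic in $K$ without an ordering assumption. The closest work is Saad et al. (2024). Their WR-TINF uses Tsallis regularization with extra exploration, and their WR-EXP3-IX runs a bandit algorithm to find an opponent that refutes a candidate. We keep both roles. Karnin (2016) and Saad et al. (2026) use comparisons between suboptimal arms to identify the winner at fixed confidence.

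The reduction from duels to linear losses follows Ailon et al. (2014), Dudík et al. (2015), and Saha and Gaillard (2022). Charging learning costs to the gaps is the self-bounding technique (Wei and Luo, 2018; Zimmert and Seldin, 2021). Rouyer and Seldin (2020) and Jin et al. (2023) apply it to the decoupled bandits of Avner et al. (2012), and Corollary 7 improves their bounds. Our regularizer belongs to the entropy family of Sharma and Mittal (1975). Ito et al. (2024) adapt to entropy through the learning rate instead. Mixing over stakes goes back to Robbins (1970).

## 2 Model and main results

An instance is a skew-symmetric matrix $\Gamma\in[-\frac12,\frac12]^{K\times K}$ with $K\ge2$. In round $t$, the learner selects $(I_t,J_t)$ and observes a fresh duel, which $I_t$ wins with probability $\frac12+\Gamma_{I_tJ_t}$. A self-duel is a fair coin. If self-duels are forbidden, the learner can toss that coin itself and play any duel containing the arm.

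**Gaps and regret.** There is an arm $\star$ with $\Delta_i:=\Gamma_{\star i}>0$ for all $i\ne\star$. Put $\Delta_\star=0$. The weak regret and the miss count, also called binary weak regret, are

$$
R_T=\mathbb E\sum_{t\le T}\min\{\Delta_{I_t},\Delta_{J_t}\},\qquad
M_T=\mathbb E\sum_{t\le T}\mathbf 1\{\star\notin\{I_t,J_t\}\}.
$$

The letters $c,C$ and the relation $\asymp$ refer to universal positive constants, which we do not optimize. Let $C_0=(97\cdot506)^2$.

**Strong opponents.** Let $\mathcal C(\Delta,\gamma,m)$ consist of the instances in which each $i\ne\star$ has $\Delta_i\ge\Delta$ and has at least $m$ opponents $j$ with $\Gamma_{ji}\ge\gamma$. Let $\mathcal C'(\Delta,\gamma,m)$ be the subclass in which every $\Delta_i\le2\Delta$.

**Theorem 1 (The search law).** *For integers $T\ge1$ and $1\le m\le K/4$, and for $0<\Delta\le\gamma\le1/4$,*

$$
\inf_\pi\sup_{\mathcal C(\Delta,\gamma,m)}M_T\asymp\Phi(T),\qquad
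\inf_\pi\sup_{\mathcal C'(\Delta,\gamma,m)}R_T\asymp\Delta\,\Phi(T).
$$

*One policy attains both upper bounds. It uses $\gamma$ and $m$, but neither $\Delta$ nor $T$.*

Strong opponents therefore improve the long-run rate exactly when $m\gamma^2\gg K\Delta^2$.

**Unequal and unknown margins.** For $i\ne\star$, let $\gamma_i=\max_j\Gamma_{ji}\ge\Delta_i$. With sums and minima over $i\ne\star$, define

$$
H=\sum_i\frac1{\Delta_i},\qquad G=K\sum_i\frac{\Delta_i}{\gamma_i^2},\qquad
\Lambda=1+\frac{\log\log_2(4/\gamma_{\min})}K .
$$

**Theorem 2 (Parameter-free guarantees).** *Each of the following is achieved, on every instance and at every horizon, by a policy that knows only $K$.*

*(a) $R_T\le\min\{C_0H,\ 194\sqrt{KT}\}$.*

*(b) $R_T\le C\Lambda\min\{H,G\}$ and $M_T\le C\Lambda\min\{H/\Delta_{\min},\ K\sum_i\gamma_i^{-2}\}$.*

The policy in (b) attains the search law for $m=1$ simultaneously for all $\Delta$ and all $\gamma\ge4\cdot2^{-e^K}$. The next result measures the sharpness of (a) for unequal gaps.

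**Proposition 3 (Gap profiles).** *Let $K\ge3$, $0<d_1\le\dots\le d_{K-1}\le1/4$, and $B=\max_{r\ge2}r/d_r$. Consider the instances whose $r$th smallest positive gap is at least $d_r$ for every $r$. For $T\ge K/d_2^2$, their minimax weak regret lies between $cB$ and $C_0(1/d_1+B\log K)$.*

For example, suppose two arms have gap $1/K$ and lose only to the winner, while the rest have gap $1/4$. Our bound is $O(K)$, which is optimal for this profile. The two earlier bounds in Table 1 have order $K^{3/2}$ and at least $K^2$.

Theorem 1 is a minimax statement, and we do not claim optimality on each individual matrix. The factor $\log K$ and the term $1/d_1$ in Proposition 3 remain unmatched, and we leave adaptation to $m$ open.

Section 3 proves Theorem 2(a). Section 4 proves the remaining upper bounds, and Section 5 proves the lower bound in Theorem 1.

## 3 The winner's margin pays for stability

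We first construct a learner for linear losses that may observe an arm other than the one it plays. Its set of available arms may shrink, as Section 4 requires.

### 3.1 A regularizer that counts contenders

Let $\mathcal P(S)$ be the set of probability vectors supported on $S$, and define

$$
Z(p)=\sum_ip_i^{3/5},\qquad F(p)=Z(p)^{5/4}-1\in[0,\sqrt K-1].
$$

The uniform distribution on $k$ arms has $F=\sqrt k-1$, regardless of $K$. Moving a small mass $\varepsilon$ from a vertex to another arm gives $F\asymp\varepsilon^{3/5}$. The first property adapts to the number of contenders, and the second makes the late costs summable.

Let $(\mathcal F_t)$ be the history. In step $t$, the learner receives a nonempty $\mathcal F_{t-1}$-measurable set $S_t\subseteq S_{t-1}$, where $S_0=[K]$. With $L_0=0$ and $\beta_t=96\sqrt t$, it computes

$$
p_t=\arg\min_{p\in\mathcal P(S_t)}\{\langle L_{t-1},p\rangle-\beta_tF(p)\},\qquad
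q_{t,i}=\frac{p_{t,i}^{7/10}}{\sum_jp_{t,j}^{7/10}}. \tag{3.1}
$$

It draws $B_t\sim q_t$, observes a loss $Y_t\in[0,1]$, and sets

$$
g_t=\frac{Y_t}{q_{t,B_t}}e_{B_t},\qquad L_t=L_{t-1}+g_t. \tag{3.2}
$$

The function $F$ is strictly concave (Appendix A) and has infinite slope at a zero coordinate. Hence $p_t$ is unique and positive on $S_t$. For $i\in S_t$, write $\ell_{t,i}=\mathbb E[Y_t\mid\mathcal F_{t-1},B_t=i]$, so that $\mathbb E[g_{t,i}\mid\mathcal F_{t-1}]=\ell_{t,i}$.

### 3.2 One quantity controls every cost

Let $D(u,p)=F(p)+\langle\nabla F(p),u-p\rangle-F(u)$, using the coordinates in $S_t$. The stability cost of step $t$ is

$$
\xi_t=\sup_{u\in\mathcal P(S_t)}\{\langle g_t,p_t-u\rangle-\beta_tD(u,p_t)\}.
$$

The sampler is chosen so that the regularizer itself bounds this cost (Appendix A).

**Lemma 4 (Matched stability).** $\ \mathbb E[\xi_t\mid\mathcal F_{t-1}]\le64F(p_t)/\beta_t$.

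**Lemma 5 (Stopped regret).** *If $\sigma\ge1$ is a bounded stopping time and a fixed arm $j$ lies in $S_\sigma$ almost surely, then*

$$
\mathbb E\sum_{t\le\sigma}\langle\ell_t,p_t-e_j\rangle\le97\,\mathbb E\sum_{t\le\sigma}\frac{F(p_t)}{\sqrt t}\le194\sqrt{K\,\mathbb E\sigma}.
$$

*Proof.* Let $\Psi_t(L)=\min_{u\in\mathcal P(S_t)}\{\langle L,u\rangle-\beta_tF(u)\}$. First-order optimality at $p_t$ gives

$$
\Psi_t(L_t)=\Psi_t(L_{t-1})+\langle g_t,p_t\rangle-\xi_t .
$$

Since $p_t\in\mathcal P(S_{t-1})$, we also have

$$
\Psi_t(L_{t-1})\ge\Psi_{t-1}(L_{t-1})-(\beta_t-\beta_{t-1})F(p_t).
$$

Sum these relations, using $\Psi_0(0)=0$ and $\Psi_\sigma(L_\sigma)\le L_{\sigma,j}$. On every path,

$$
\sum_{t\le\sigma}\langle g_t,p_t-e_j\rangle\le\sum_{t\le\sigma}\big[(\beta_t-\beta_{t-1})F(p_t)+\xi_t\big].
$$

The event $\{t\le\sigma\}$ belongs to $\mathcal F_{t-1}$. Unbiasedness, Lemma 4, and $\beta_t-\beta_{t-1}\le96/\sqrt t$ give the first inequality. The second follows from $F\le\sqrt K$ and Jensen's inequality. ∎

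The following deterministic inequality converts this cost into gaps, with no dependence on the horizon (Appendix B). Write $\boldsymbol\Delta=(\Delta_i)_{i\in[K]}$.

**Lemma 6 (Payment by the margin).** *For every finite sequence of probability vectors $p_1,\dots,p_n$,*

$$
\sum_{t\le n}\frac{F(p_t)}{\sqrt t}\le506\Big(H\sum_{t\le n}\langle p_t,\boldsymbol\Delta\rangle\Big)^{1/2}.
$$

### 3.3 An anchor and an exploratory arm

> **Algorithm 1 (Anchored duels).** In step $t$, compute (3.1). Independently draw an anchor $A_t\sim p_t$ and an exploratory arm $B_t\sim q_t$. Duel them, and apply (3.2) with $Y_t=\mathbf 1\{A_t\text{ wins}\}$.

*Proof of Theorem 2(a).* Here $\ell_{t,i}=\frac12+\sum_ap_{t,a}\Gamma_{ai}$. Skew-symmetry gives $\langle\ell_t,p_t\rangle=\frac12$. Whenever $\star\in S_t$, it follows that

$$
\langle\ell_t,p_t-e_\star\rangle=\langle p_t,\boldsymbol\Delta\rangle=\mathbb E[\Delta_{A_t}\mid\mathcal F_{t-1}].
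$$

Let $\sigma$ be a bounded stopping time with $\star\in S_\sigma$, and put $x=\mathbb E\sum_{t\le\sigma}\Delta_{A_t}$. Lemmas 5 and 6 and Jensen's inequality give $x\le\sqrt{C_0Hx}$. Thus

$$
\mathbb E\sum_{t\le\sigma}\Delta_{A_t}\le C_0H. \tag{3.3}
$$

A duel costs at most the gap of its anchor. Taking $S_t=[K]$ and $\sigma=T$ proves the first bound. The last inequality of Lemma 5 proves the second. ∎

The same argument applies to decoupled bandits, where the learner incurs the loss of $A_t$ and observes only that of $B_t$.

**Corollary 7 (Decoupled bandits).** *Playing $A_t\sim p_t$ and observing $B_t\sim q_t$ gives pseudo-regret at most $194\sqrt{KT}$ for arbitrary losses in $[0,1]$. If the conditional means always satisfy $\ell_{t,i}-\ell_{t,\star}\ge\Delta_i>0$ for $i\ne\star$, the pseudo-regret is also at most $C_0H$.*

*Proof.* The first claim is Lemma 5. For the second, the pseudo-regret $x$ is at least $\mathbb E\sum_t\langle p_t,\boldsymbol\Delta\rangle$, so again $x\le\sqrt{C_0Hx}$. ∎

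The corresponding earlier bounds are $O(K/\Delta_{\min})$ (Rouyer and Seldin, 2020) and $O((K\sum_i\Delta_i^{-2})^{1/2})$ (Jin et al., 2023). Both expressions are at least $H$.

## 4 Dismissing arms with multiplicative capital

An *audit* of arm $i$ is a procedure that plays at most two duels per step, each containing $i$, and may eventually reject $i$. It uses only its own observations and randomness. Let $\tau_i\le\infty$ be its number of steps until rejection.

> **Algorithm 2 (Audited anchors).** Begin a stage with all arms available, a fresh copy of Algorithm 1, and a fresh audit for every arm. Repeat the following packet.
>
> 1. Perform one step of Algorithm 1 on the available arms.
> 2. Advance the anchor's audit by one step. Its opponents may be any of the $K$ arms.
> 3. If the audit rejects, remove the anchor. If no arm remains, begin a new stage.

### 4.1 Only the winner carries a recovery cost

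**Lemma 8 (Audit accounting).** *Suppose $\mathbb P(\tau_\star<\infty)\le\alpha\le1/2$. Put $Q=\sum_{i\ne\star}\Delta_i\mathbb E\tau_i$ and $N=\sum_{i\ne\star}\mathbb E\tau_i$. Then Algorithm 2 satisfies*

$$
R_T\le6\min\{Q,\ C_0H+\alpha Q\},\qquad M_T\le6\min\{N,\ C_0H/\Delta_{\min}+\alpha N\}.
$$

*Proof.* Consider one stage, run without a horizon. Generate the audits of the $K$ arms independently in advance, and reveal their steps as needed. Arm $i$ is the anchor at most $\tau_i$ times, so the expected sum of anchor gaps is at most $Q$.

For the second bound, let $\zeta\le\infty$ be the packet in which $\star$ is removed. Apply (3.3) with $\sigma=\min\{\zeta,n\}$ and let $n\to\infty$. The packets through $\zeta$ contribute at most $C_0H$. Later packets contribute at most

$$
\mathbf 1\{\tau_\star<\infty\}\sum_{i\ne\star}\Delta_i\tau_i,
$$

whose expectation is at most $\alpha Q$ by independence.

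A stage ends with probability at most $\alpha$, so at most two fresh stages begin in expectation. Each packet has at most three duels, all containing its anchor. This proves the bound on $R_T$. For $M_T$, count suboptimal anchors instead, and use $\mathbf 1\{A_t\ne\star\}\le\Delta_{A_t}/\Delta_{\min}$ through packet $\zeta$. ∎

Both audits below use a signal $X_s$, equal to $+1$ if the audited arm loses a designated duel and $-1$ otherwise. A stake $\lambda\in(0,\frac12]$ produces the capital

$$
W_n(\lambda)=\prod_{s\le n}(1+\lambda X_s),\qquad
\log W_n(\lambda)\ge\lambda\sum_{s\le n}X_s-\lambda^2n. \tag{4.1}
$$

When the audited arm is $\star$, this is a nonnegative supermartingale starting at one, however the opponents are chosen. By Ville's inequality, such a process ever reaches $1/\alpha$ with probability at most $\alpha$.

### 4.2 An audit for known $\gamma$ and $m$

Draw an opponent uniformly from $[K]$ and duel it once per step. Replace it by a fresh draw when the sum of $X_s-\gamma$ since its selection is at most $-1/\gamma$. Reject when $W_n(\gamma/2)\ge K/m$.

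*Proof of the upper bounds in Theorem 1.* Ville's inequality gives $\alpha=m/K$. Fix $i\ne\star$, and imagine continuing its audit forever.

Against an opponent of margin at least $\gamma$, the mean of $X_s-\gamma$ is at least $\gamma$. Hoeffding's lemma gives $\mathbb Ee^{-2\gamma(X_s-\gamma)}\le1$. By Ville's inequality, this opponent is ever replaced with probability at most $e^{-2}$. Each draw is therefore kept forever with probability at least $m/(2K)$, and the total number $J$ of draws has $\mathbb EJ\le2K/m$.

The running sum for any one opponent never falls below $-1/\gamma-1-\gamma\ge-2/\gamma$. Hence $\sum_{s\le n}X_s\ge\gamma n-2J/\gamma$ for every $n$. By (4.1),

$$
\log W_n(\gamma/2)\ge\gamma^2n/4-J.
$$

It follows that

$$
\mathbb E\tau_i\le1+\frac{4(\mathbb EJ+\log(K/m))}{\gamma^2}\le\frac{13K}{m\gamma^2}.
$$

In Lemma 8, we now have $N\le13K^2/(m\gamma^2)$, $\alpha N\le13K/\Delta^2$, and $H/\Delta_{\min}\le K/\Delta^2$. Together with $M_T\le T$, this gives $M_T\le C\Phi(T)$. On $\mathcal C'$, we have $R_T\le2\Delta M_T$. ∎

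### 4.3 An audit without parameters

The audit of arm $i$ runs its own copy of (3.1)–(3.2) on all $K$ arms. In step $s$, it draws one opponent from $q_s$ and, independently, one from $p_s$. The duel with the first supplies the loss $Y_s=\mathbf 1\{i\text{ wins}\}$. The duel with the second supplies $X_s$. The audit rejects when

$$
\overline W_n:=\sum_{r\ge1}\frac{W_n(2^{-r})}{r(r+1)}\ge K .
$$

*Proof of Theorem 2(b).* The weights sum to one, so Ville's inequality gives $\alpha=1/K$. Fix $i\ne\star$, and put $\sigma=\min\{\tau_i,n\}$ and $x=\mathbb E\sigma$. The audit's learner faces the mean losses $\ell_j=\frac12-\Gamma_{ji}$. Lemma 5, applied to the strongest opponent of $i$, gives

$$
\mathbb E\sum_{s\le\sigma}X_s\ge2\gamma_ix-388\sqrt{Kx}.
$$

Take $r=\lceil\log_2(1/\gamma_i)\rceil$ and $\lambda=2^{-r}\in(\gamma_i/2,\gamma_i]$. Since $\overline W_\sigma\le3K/2$, we have

$$
\log W_\sigma(\lambda)\le b:=\log\big(3Kr(r+1)/2\big).
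$$

By (4.1), $\mathbb E\sum_{s\le\sigma}X_s\le\gamma_ix+2b/\gamma_i$. Combining the two bounds gives

$$
\gamma_ix\le388\sqrt{Kx}+\frac{2b}{\gamma_i},\qquad\text{so}\qquad x\le\frac{388^2K+4b}{\gamma_i^2}.
$$

Let $n\to\infty$. Since $r+1\le\log_2(4/\gamma_i)$, we obtain $\mathbb E\tau_i\le C\Lambda K/\gamma_i^2$. Thus $Q\le C\Lambda G$ and $N\le C\Lambda K\sum_i\gamma_i^{-2}$. Because $\gamma_i\ge\Delta_i$, we also have $\alpha Q\le C\Lambda H$ and $\alpha N\le C\Lambda H/\Delta_{\min}$. Lemma 8 completes the proof. ∎

## 5 Hiding the winner and the strong opponents

The lower bound gives each candidate its own hidden set of strong opponents, so refuting one candidate does not locate the opponents of another. Call a set of at least $2m+1$ arms a *ring* if they are arranged in a circle and each beats the next $m$ by margin $\gamma$. Unspecified margins are zero. We use the bound $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli laws.

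*Proof of the lower bounds in Theorem 1.* Put $T_*=\min\{K/\Delta^2,K^2/(m\gamma^2)\}$. Assume $K\ge96$ and $T\le T_*/10^4$. Appendix C treats the other cases.

**The instances.** Split the arms into a set $U$ of size $u=\lfloor K/3\rfloor$ and a ring $V$. Then $u\ge\max\{32,K/4\}$ and $|V|\ge2K/3$. For each $i\in U$, independently draw a uniform $m$-subset $\nu(i)$ of $V$.

In the reference matrix $P_{0,\nu}$, every arm of $\nu(i)$ beats $i$ by margin $\gamma$. For $j\in U$, obtain $P_{j,\nu}$ by overwriting row and column $j$ so that $j$ beats every other arm by margin $\Delta$. This instance belongs to $\mathcal C'(\Delta,\gamma,m)$ and does not depend on $\nu(j)$. We use the same symbols for the laws that these matrices induce under a fixed policy.

**A stopped comparison.** Let $N_j$ count the rounds up to $T$ that involve $j$. Put $n=8T/u\le T/4$ and $E_j=\{N_j>n\}$. Since $\sum_jN_j\le2T$,

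$$
\frac1u\sum_{j\in U}P_{0,\nu}(E_j)\le\frac14.
$$

Stop the history at time $T$, or earlier when the policy selects its $(\lfloor n\rfloor+1)$th duel involving $j$, omitting that duel's outcome. This record determines $E_j$ and contains at most $n$ outcomes involving $j$.

Only those outcomes contribute to the divergence $\operatorname{KL}(P_{j,\nu}\Vert P_{0,\nu})$ of the record. A duel against $\nu(j)$ contributes at most $22\gamma^2$, and any other contributes at most $4\Delta^2$. The expected duel counts under $P_{j,\nu}$ do not depend on $\nu(j)$. Averaging the chain rule over $\nu$ therefore bounds the divergence by

$$
n\Big(4\Delta^2+\frac{22m\gamma^2}{|V|}\Big)\le\frac{32T}K\cdot\frac{37K}{T_*}\le\frac18 .
$$

By the inequalities of Pinsker and Jensen, the average of $P_{j,\nu}(E_j)$ over $j$ and $\nu$ is at most $1/2$. Outside $E_j$, at least $3T/4$ rounds miss the winner. Some instance thus has $M_T\ge3T/8$. All its positive gaps equal $\Delta$, so $R_T=\Delta M_T$. ∎

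## Appendix A Curvature and matched stability

### A.1 A global bound on the divergence

At a positive vector $v$, direct differentiation gives

$$
-h^\top\nabla^2F(v)h=\frac3{10}Z(v)^{1/4}\sum_i\frac{h_i^2}{v_i^{7/5}}-\frac9{80}Z(v)^{-3/4}\Big(\sum_i\frac{h_i}{v_i^{2/5}}\Big)^2 .
$$

By Cauchy–Schwarz, the last square is at most $Z(v)\sum_ih_i^2v_i^{-7/5}$. Therefore

$$
-h^\top\nabla^2F(v)h\ge\frac3{16}Z(v)^{1/4}\sum_i\frac{h_i^2}{v_i^{7/5}},
$$

which proves strict concavity.

Take $h=u-p$ and $v=p+sh$ for $0\le s<1$. Then $Z(v)\ge(1-s)Z(p)$ and $v_i\le\max\{p_i,u_i\}$. Taylor's formula with integral remainder and $\int_0^1(1-s)^{5/4}ds=4/9$ yield

$$
D(u,p)\ge\frac{Z(p)^{1/4}}{12}\sum_i\frac{(u_i-p_i)^2}{\max\{p_i,u_i\}^{7/5}}. \tag{A.1}
$$

### A.2 Proof of Lemma 4

Suppress $t$, and write $Z=Z(p)$, $F=F(p)$, and $w=\sum_ip_i^{7/10}$. Hölder's inequality gives $w\le Z^{3/4}$.

If $B=b$, then $g=ye_b$ with $0\le y\le1/q_b$. Only vectors $u$ with $x:=p_b-u_b>0$ can make the objective defining $\xi$ positive. Keep coordinate $b$ in (A.1) and maximize over $x$. This gives

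$$
q_b\,\xi\le\frac{3p_b^{7/5}}{\beta Z^{1/4}q_b}=\frac{3w\,p_b^{7/10}}{\beta Z^{1/4}}\le\frac{3Z^{1/2}p_b^{7/10}}\beta. \tag{A.2}
$$

Summing over $b$ bounds the expectation by $3Z^{5/4}/\beta=3(F+1)/\beta$. This suffices when $F\ge1$.

Suppose $F<1$, and let $a$ maximize $p_a$. Every other coordinate is at most $1/2$, so

$$
F\ge\frac54(Z-1)=\frac54\sum_i(p_i^{3/5}-p_i)\ge\frac54(1-2^{-2/5})\sum_{i\ne a}p_i^{3/5}\ge\frac14\sum_{i\ne a}p_i^{7/10}.
$$

Since $Z^{1/2}\le2^{2/5}\le4/3$, the terms (A.2) with $b\ne a$ total at most $16F/\beta$.

It remains to treat $b=a$. The inequality $Z\ge p_a^{-2/5}$ gives $p_a\ge(1+F)^{-2}$. Together with $w\le(1+F)^{3/5}$, this implies

$$
\varepsilon:=1-p_a\le2F,\qquad q_a\ge(1+F)^{-2}\ge\tfrac14,\qquad y\le4 .
$$

The coordinates with $u_i>p_i$ gain at least $x$ in total, and their total mass under $u$ is at most $\varepsilon+x$. Keep these coordinates in (A.1), use $u_i^{7/5}\le u_i$, and apply Cauchy–Schwarz:

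$$
D(u,p)\ge\frac{x^2}{12(\varepsilon+x)}.
$$

If $x\ge\varepsilon$, then $\beta\ge96$ gives $yx-\beta D\le0$. If $x<\varepsilon$, then

$$
yx-\beta D\le yx-\frac{\beta x^2}{24\varepsilon}\le\frac{6y^2\varepsilon}\beta.
$$

Thus $q_a\xi\le24\varepsilon/\beta\le48F/\beta$. Adding the two contributions proves the lemma. ∎

## Appendix B Summing the margin payments

We prove Lemma 6. Sort the positive gaps as $d_1\le\dots\le d_{K-1}$. For each $s\ge0$ with $2^s\le K-1$, group the ranks in $[2^s,2^{s+1})$, and put $n_s=2^s$ and $\delta_s=d_{2^s}$. At least $n_s/2$ ranks lie in $(2^{s-1},2^s]$, and their gaps are at most $\delta_s$. Hence

$$
\sum_s\frac{n_s}{\delta_s}\le2H. \tag{B.1}
$$

**One group controls the regularizer.** For a probability vector $p$, let $P_s$ be the mass of group $s$, and put

$$
\mu=\max_s\sqrt{n_s}\,P_s^{3/5},\qquad z=\sum_{i\ne\star}p_i^{3/5}.
$$

Concavity within each group gives

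$$
z\le\sum_sn_s^{2/5}P_s^{3/5}\le\sum_s\min\{n_s^{2/5},\ \mu n_s^{-1/10}\}.
$$

Using the second term throughout gives $z\le15\mu$. Splitting the geometric sums at $n_s=\mu^2$ gives $z\le20\mu^{4/5}$. Consequently,

$$
F(p)\le(1+z)^{5/4}-1\le\tfrac54(z+z^{5/4})\le73\mu. \tag{B.2}
$$

**Each group has a summable excess.** Fix $\eta>0$ and put $b_s=73\eta\sqrt{n_s}$. For $0\le P\le1$ and $b,\delta>0$,

$$
bP^{3/5}-\delta P\le\min\{b,\ b^{5/2}\delta^{-3/2}\},
$$

because the left side is positive only if $P<(b/\delta)^{5/2}$. Apply this to the group attaining $\mu$, and bound that group's term by the sum over all groups. By (B.2),

$$
\frac{\eta F(p_t)}{\sqrt t}-\langle p_t,\boldsymbol\Delta\rangle\le\sum_s\min\big\{b_st^{-1/2},\ b_s^{5/2}\delta_s^{-3/2}t^{-5/4}\big\}.
$$

Each summand decreases in $t$. Its integral over $(0,\infty)$, split at $t=b_s^2/\delta_s^2$, equals $6b_s^2/\delta_s$. Summing over $t$ and using (B.1) gives

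$$
\sum_t\frac{F(p_t)}{\sqrt t}\le\frac1\eta\sum_t\langle p_t,\boldsymbol\Delta\rangle+12\cdot73^2\,\eta H .
$$

Minimize over $\eta$ and note that $2\cdot73\sqrt{12}<506$. ∎

## Appendix C Remaining lower bounds

**An averaging bound.** Let $U$ contain at least three arms. For each $j\in U$, let $P_j$ be an instance with winner $j$, and let $P_0$ be any matrix. Every duel misses at least a third of $U$, so the average of $M_1$ over the instances $P_j$ is at least $1/3$. For the laws of the first $T$ rounds, the inequalities of Pinsker and Jensen also give

$$
\frac1{|U|}\sum_j\operatorname{KL}(P_0\Vert P_j)\le\frac1{18}\quad\Longrightarrow\quad\frac1{|U|}\sum_jM_T(P_j)\ge\frac T3-\frac T6=\frac T6. \tag{C.1}
$$

**Longer horizons.** The miss count is nondecreasing in $T$. Suppose its worst case is at least $1/3$ at $T=1$ and at least $T/6$ for every integer $T\le T_0$. Then it is at least $\min\{T,T_0\}/12$ for every $T$. This extends the argument of Section 5 to all horizons.

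**Theorem 1 for $4\le K<96$.** In $P_j$, let $j$ beat every other arm by margin $\Delta$, and let the remaining $K-1\ge2m+1$ arms form a ring. Let $P_0$ be the zero matrix and $U=[K]$. Each round contributes at most $16\gamma^2/3$ to the divergence, so (C.1) applies for $T\le1/(96\gamma^2)$. Since $T_*\le96^2/\gamma^2$, the worst-case miss count is at least $c\Phi(T)$. Again $R_T=\Delta M_T$. ∎

**Proof of Proposition 3.** The upper bound follows from Theorem 2(a) and

$$
H\le\frac1{d_1}+B\sum_{r=2}^{K-1}\frac1r\le\frac1{d_1}+B\log K.
$$

For the lower bound, fix $r\ge2$ and a set $U$ of $r+1$ arms. In $P_0$, every arm of $U$ beats every arm outside $U$ by margin $1/4$, and all other pairs tie. In $P_j$, arm $j\in U$ also beats the rest of $U$ by margin $d_r$. These instances satisfy the profile constraints.

At most $2T$ appearances are shared among the arms of $U$. The average divergence is therefore at most $32d_r^2T/(3(r+1))$, and (C.1) applies up to $T_0=(r+1)/(192d_r^2)$. Each miss costs at least $d_r$. For $T\ge K/d_2^2\ge T_0$, the worst-case weak regret is thus at least $d_rT_0/12\ge cr/d_r$. Maximizing over $r$ proves the claim. ∎
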